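\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=2.8cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand\keywords[1]{\textbf{Keywords}: #1}

\title{The Sharp Training Horizon of Neural Residual Iteration\\ for Elliptic Operator Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
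Neural Residual Iteration (NeRI), introduced by Hinterm\"uller and Ning, trains a network on the weak residual of a strongly monotone elliptic equation that may be nonlinear and nonsymmetric. Its existing analysis covers fixed time intervals and leaves convergence to the solution open. We prove convergence and determine how long it lasts. For two-layer networks of width $m$ with bounded initial weights and an injective limiting kernel, the $H^1$-error of the NeRI flow tends to zero in probability, uniformly on $[\tau_m,T_m]$, whenever $\tau_m\to\infty$ and $T_m=O(\sqrt m)$. Under a source condition of order $\beta\in[0,1)$, the error decays faster than $t^{-\beta/2}$ up to times of order $m^{1/(2-\beta)}$. Sub-Gaussian weights cost logarithmic factors. No averaging, projection, or spectral gap is needed. For every $\beta$, the horizon of our error estimate cannot be enlarged by any unbounded factor. In particular, for a linear convection--diffusion equation with an analytic solution and a suitable initialization, the error first tends to zero and then becomes arbitrarily large just beyond the time scale $\sqrt m$.
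\end{abstract}

\keywords{neural residual iteration, monotone operator equations, neural tangent kernel, lazy training, training horizon}

\section{Introduction}

Many neural solvers for elliptic partial differential equations minimize a fixed objective. Physics-informed networks \cite{raissi} use the squared strong residual, and the deep Ritz method \cite{eyu} uses an energy. Weak formulations are attractive when the solution has little regularity, but a nonsymmetric weak form is not the derivative of any energy. For such problems, Hinterm\"uller and Ning \cite{HN} recently proposed Neural Residual Iteration (NeRI). The method pulls the weak residual back to parameter space and moves the parameters against it. Strong-form versions of this update appear in \cite{CJS,peng}. In general, no objective is known to decrease along the resulting dynamics.

The main result of \cite{HN}, Theorem~5.8, treats two-layer networks of width $m$ on a fixed interval $[0,T]$. It bounds the kernel drift, and the distance to the flow with frozen kernel, by $\OP((\log m)/\sqrt m)$, and it deduces a decomposition of the $H^1$-error. The constants in its proof grow exponentially with $T$. Moreover, the optimization term decays at a rate set by the smallest nonzero eigenvalue of the initial kernel, which is at most the trace divided by the rank. As its authors point out, the theorem therefore does not give convergence when the width and the training time grow together.

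Some convergence results are available for related updates. Cohen, Jiang, and Sirignano \cite{CJS} prove $L^2$-convergence of the strong-form method for monotone equations, in a time-averaged sense and after the width has been sent to infinity. In reinforcement learning, an update of the same type is known as temporal-difference learning. The finite-width guarantees in \cite{cai,cayci} concern averaged iterates and use a projection or early stopping. Tsitsiklis and Van Roy \cite{TVR} showed that temporal-difference learning can diverge for a specially designed spiral-shaped approximator; see \cite{BB} for a generalization.

More is known about the neural tangent kernel \cite{jacot} and lazy training \cite{chizat} when the dynamics descend a loss. For the square loss, Boix-Adser\`a and Littwin \cite{BL} obtain a linearization error of order $T/\sqrt m$, and they show with a scalar example that their bound is tight among general smooth models. Nguyen and M\"ucke \cite{NM} derive rates for regression under source conditions. Sirignano, Spiliopoulos, and Cohen \cite{SSC} prove convergence of residual minimization for semilinear equations, and use the monotonicity of the loss to make it uniform in time.

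In this work, we settle the joint large-width and long-time question for NeRI. Theorem~\ref{thm:two-layer} bounds the error at time $t$ by a deterministic quantity $\cD(t)$, which measures how well the infinite-width kernel resolves the initial error. For bounded initial weights, the bound holds as long as $t\cD(t)=o(\sqrt m)$. It gives convergence up to any time of order $\sqrt m$, with no regularity beyond $u^*\in H^1(\Omega)$. Under a source condition of order $\beta$, it gives rates up to times of order $m^{1/(2-\beta)}$. The theorem also controls the kernel drift and the distance to the frozen flow on these long intervals, and on fixed intervals it removes the logarithm from the estimates of \cite{HN}. Theorem~\ref{thm:sharp} shows that the horizon is sharp for every $\beta\in[0,1)$. For $\beta=0$, the error itself becomes unbounded beyond the horizon, which cannot happen for potential operators.

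Our upper bound starts from the comparison argument in parameter space used in \cite{cai,JT,cayci}, which controls time averages. We pass to individual times by adapting the time-weighted energy estimates of parabolic theory \cite{thomee} to a curved parameterization. The curvature enters only through the time integral of the error, as in the mean-field analysis of \cite{GB}. The lower bound rests on an instability that, to our knowledge, is new: a small group of neurons slowly builds up its output weights, and convection then drives it to high frequencies faster than those weights can relax.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:lazy} proves the long-time estimates, first for an abstract model and then for two-layer networks. Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem setting and the NeRI flow}
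\label{sec:setting}

Let $V$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We identify $V^*$ with $V$ through the Riesz map, which does not change any of the norms below. Given $f\in V$, we study the equation $\cA(u)=f$ under the hypothesis of \cite{HN}.

\begin{assumption}\label{ass:A}
For some $L,\gamma>0$ and all $u,v\in V$,
\[
\|\cA(u)-\cA(v)\|\le L\|u-v\|,\qquad
\langle\cA(u)-\cA(v),u-v\rangle\ge\gamma\|u-v\|^2 .
\]
\end{assumption}

The equation then has exactly one solution $u^*$. Let $\theta\mapsto u_\theta$ be a $C^2$ map from $\R^p$ to $V$, and put $G_\theta:=D_\theta u_\theta$ and $K_\theta:=G_\theta G_\theta^*$. The NeRI flow started at $\theta_0$ is
\begin{equation}\label{eq:flow}
\dot\theta_t=-G_{\theta_t}^*\bigl(\cA(u_{\theta_t})-f\bigr).
\end{equation}
Its right-hand side is locally Lipschitz. We write $u_t,G_t,K_t$ for the values at $\theta_t$, and
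\[
e_t:=u_t-u^*,\qquad r_t:=\cA(u_t)-f,\qquad z_t:=\theta_t-\theta_0 .
\]
Thus $\|r_t\|\le L\|e_t\|$ and $\langle r_t,e_t\rangle\ge\gamma\|e_t\|^2$. The frozen flow is
\begin{equation}\label{eq:frozen}
\dot v_t=-K_0\bigl(\cA(v_t)-f\bigr),\qquad v_0=u_0 .
\end{equation}
It is the NeRI flow of the affine model $\theta\mapsto u_0+G_0(\theta-\theta_0)$.

\section{Long-time lazy training and error analysis}
\label{sec:lazy}

In place of the smallest nonzero eigenvalue of $K_0$, we use the quadratic form of Peetre's $K$-functional,
\begin{equation}\label{eq:E}
\cE(t)^2:=\min_{z\in\R^p}\Bigl\{\|e_0+G_0z\|^2+\frac{|z|^2}{t}\Bigr\}
=\bigl\langle(I+tK_0)^{-1}e_0,e_0\bigr\rangle,\qquad t>0 .
\end{equation}
The function $\cE$ is nonincreasing and bounded by $\|e_0\|$, while $t\cE(t)^2$ and $t\cE(t)$ are nondecreasing.

\subsection{An architecture-independent long-time theorem}

In this subsection, $C$ and $c_0$ denote positive constants that depend only on $L$ and $\gamma$.

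\begin{assumption}\label{ass:h}
There are a norm $|\cdot|_\infty$ on $\R^p$ and a number $h>0$ such that, whenever $|\theta-\theta_0|_\infty\le1$,
\[
\|D_\theta^2u_\theta[y,z]\|\le h|y||z|,\qquad |G_\theta^*g|_\infty\le h\|g\|,
\qquad y,z\in\R^p,\ g\in V .
\]
\end{assumption}

For a network, $|\cdot|_\infty$ will measure the largest displacement of a single neuron. We first bound the parameter path and the mean-square error.

\begin{lemma}\label{lem:path}
Suppose Assumptions~\ref{ass:A} and~\ref{ass:h} hold. There is $c_0>0$ such that, if
\begin{equation}\label{eq:horizon}
hT\cE(T)\le c_0,
\end{equation}
then the flow exists on $[0,T]$ and, for $0<t\le T$,
\[
\sup_{s\le t}|z_s|^2+\int_0^t\|e_s\|^2\,ds\le Ct\cE(t)^2,
\qquad
|z_t|_\infty\le hL\int_0^t\|e_s\|\,ds\le\frac12 .
\]
\end{lemma}

\begin{proof}
Condition \eqref{eq:horizon} is inherited by smaller times, so it suffices to treat $t=T$. Put $\varepsilon:=\cE(T)$. If $\varepsilon=0$, then $e_0=0$ and the flow is stationary, so assume $\varepsilon>0$. Let $z^*$ be the minimizer in \eqref{eq:E} at time $T$. Then $\|e_0+G_0z^*\|\le\varepsilon$ and $|z^*|^2\le T\varepsilon^2$. With $y_t:=z_t-z^*$ and $\rho_t:=u_t-u_0-G_0z_t$, we have
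\[
G_ty_t-e_t=-(e_0+G_0z^*)-\rho_t+(G_t-G_0)y_t .
\]
While $|z_t|_\infty\le1$, Taylor's formula bounds the norm of this expression by
$q_t:=\varepsilon+\frac h2|z_t|^2+h|z_t||y_t|$. Hence
\begin{equation}\label{eq:comparison}
\frac d{dt}|y_t|^2=-2\langle r_t,G_ty_t\rangle
\le-2\gamma\|e_t\|^2+2L\|e_t\|q_t
\le-\gamma\|e_t\|^2+\frac{L^2}\gamma q_t^2 .
\end{equation}
Set $D^2:=1+4L^2/\gamma$ and $c_0:=\min\{1/(11D^2),\sqrt\gamma/(2LD)\}$. Consider the largest initial subinterval of $[0,T]$ on which the solution exists and satisfies $|y_t|<2D\sqrt T\varepsilon$ and $|z_t|_\infty<1$. There $|z_t|\le3D\sqrt T\varepsilon$, so $q_t\le\varepsilon+11D^2hT\varepsilon^2\le2\varepsilon$. Integration of \eqref{eq:comparison} gives
\[
|y_t|^2+\gamma\int_0^t\|e_s\|^2\,ds\le D^2T\varepsilon^2 .
\]
Assumption~\ref{ass:h} and the Cauchy--Schwarz inequality then give
\[
|z_t|_\infty\le hL\int_0^t\|e_s\|\,ds\le\frac{LD}{\sqrt\gamma}\,hT\varepsilon\le\frac12 .
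\]
Both defining inequalities have been improved by a factor of two, so the subinterval is all of $[0,T]$.
\end{proof}

The next lemma converts the mean-square bound into a pointwise one. It does not require $\cA$ to be differentiable.

\begin{lemma}\label{lem:smoothing}
Under the hypotheses of Lemma~\ref{lem:path}, including \eqref{eq:horizon},
\[
t\|e_t\|^2+\int_0^ts^2\|\dot u_s\|^2\,ds\le C\int_0^t\|e_s\|^2\,ds,\qquad 0\le t\le T .
\]
\end{lemma}

\begin{proof}
The curves $r_t$ and $\dot\theta_t$ are Lipschitz on $[0,T]$, and hence differentiable almost everywhere. Strong monotonicity, applied to difference quotients, gives $\langle\dot r_t,\dot u_t\rangle\ge\gamma\|\dot u_t\|^2$. Differentiating \eqref{eq:flow}, we obtain, for almost every $t$,
\begin{equation}\label{eq:speed}
\frac12\frac d{dt}|\dot\theta_t|^2
=-\langle\dot r_t,\dot u_t\rangle-\bigl\langle r_t,D_\theta^2u_{\theta_t}[\dot\theta_t,\dot\theta_t]\bigr\rangle
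\le-\gamma\|\dot u_t\|^2+hL\|e_t\||\dot\theta_t|^2 .
\end{equation}
Equation \eqref{eq:flow} also gives
\begin{equation}\label{eq:speed2}
|\dot\theta_t|^2=-\langle r_t,\dot u_t\rangle\le L\|e_t\|\|\dot u_t\| .
\end{equation}
By Lemma~\ref{lem:path}, the factor $\mu_t:=\exp(-2hL\int_0^t\|e_s\|\,ds)$ lies in $[1/3,1]$. Therefore
\[
\frac d{dt}\bigl(t^2\mu_t|\dot\theta_t|^2\bigr)
\le\mu_t\bigl(2Lt\|e_t\|\|\dot u_t\|-2\gamma t^2\|\dot u_t\|^2\bigr)
\le\frac{L^2}\gamma\|e_t\|^2-\frac\gamma3t^2\|\dot u_t\|^2 .
\]
Integration bounds $\int_0^ts^2\|\dot u_s\|^2\,ds$ as claimed. The bound on $t\|e_t\|^2$ follows by integrating
$\frac d{dt}(t\|e_t\|^2)\le2\|e_t\|^2+t^2\|\dot u_t\|^2$.
\end{proof}

\begin{theorem}\label{thm:abstract}
Suppose Assumptions~\ref{ass:A} and~\ref{ass:h} and condition \eqref{eq:horizon} hold. Then, for $0<t\le T$,
\begin{equation}\label{eq:two-sided}
\|u_t-u^*\|\le C\cE(t),\qquad
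C^{-1}\cE(t)^2\le\frac1t\int_0^t\|u_s-u^*\|^2\,ds\le C\cE(t)^2 .
\end{equation}
Moreover, the quantity $\eta:=\sup\{\|G_{\theta_0+\lambda z_t}-G_0\|:t\le T,\ 0\le\lambda\le1\}$ satisfies $\eta\le Ch\sqrt T\cE(T)$. If $T\ge1$, then
\begin{align}
\sup_{t\le T}\|K_t-K_0\|&\le\eta\,(2\|G_0\|+\eta),\label{eq:drift}\\
\sup_{t\le T}\|u_t-v_t\|&\le C\min\Bigl\{(1+\|G_0\|)\,\eta T\cE(T),\ \|e_0\|\sqrt{hT\cE(T)}\Bigr\}.\label{eq:tracking}
\end{align}
\end{theorem}

\begin{proof}
The upper bounds in \eqref{eq:two-sided} follow from the two lemmas. For the lower bound, fix $t$ and put $J:=\int_0^t\|e_s\|^2\,ds$ and $Y:=\max_{s\le t}|z_s-z_t|$. Taylor's formula at $\theta_s$ gives $\|G_s(z_s-z_t)\|\le\|e_s\|+\|e_t\|+hY^2/2$. Integrate the identity $\frac d{ds}|z_s-z_t|^2=-2\langle r_s,G_s(z_s-z_t)\rangle$ backward from $t$. Using both lemmas, we find
\[
Y^2\le2L\int_0^t\|e_s\|\bigl(\|e_s\|+\|e_t\|\bigr)ds+Y^2hL\int_0^t\|e_s\|\,ds\le CJ+\frac12Y^2 .
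\]
Thus $|z_t|^2\le CJ$. Also $h|z_t|\le Ch\sqrt t\,\cE(t)\le C/\sqrt t$. Taking $z=z_t$ in \eqref{eq:E} yields
\[
\cE(t)\le\|e_t\|+\frac h2|z_t|^2+\frac{|z_t|}{\sqrt t}\le C\sqrt{J/t}.
\]
This proves \eqref{eq:two-sided}. The bound on $\eta$ follows from $\eta\le h\sup_{t\le T}|z_t|$, and \eqref{eq:drift} follows by expanding $G_tG_t^*-G_0G_0^*$.

It remains to prove \eqref{eq:tracking}. The affine model satisfies Assumption~\ref{ass:h} with the same $h$ and has the same function $\cE$, so both lemmas apply to $v_t$. Let $\tilde z_t$ and $\tilde r_t$ be its parameter displacement and residual. Put $\varepsilon:=\cE(T)$, $\delta_t:=z_t-\tilde z_t$, and $\xi_t:=u_t-v_t=G_0\delta_t+\rho_t$. Since $\|\rho_t\|\le\eta|z_t|\le C\eta\sqrt T\varepsilon$,
\begin{align*}
\frac d{dt}|\delta_t|^2
&=-2\langle r_t-\tilde r_t,\xi_t-\rho_t\rangle-2\langle r_t,(G_t-G_0)\delta_t\rangle\\
&\le-\gamma\|\xi_t\|^2+C\eta^2T\varepsilon^2+2L\eta\|e_t\||\delta_t| .
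\end{align*}
We integrate, use $\int_0^T\|e_t\|\,dt\le CT\varepsilon$, and absorb $\sup_t|\delta_t|$ by Young's inequality. The result is
\begin{equation}\label{eq:xi}
\int_0^T\|\xi_t\|^2\,dt\le C(\eta T\varepsilon)^2 .
\end{equation}
Now $\dot\xi_t=-K_0(r_t-\tilde r_t)-(K_t-K_0)r_t$ and $\xi_0=0$. Together with \eqref{eq:drift} and \eqref{eq:xi}, this gives
\[
\sup_{t\le T}\|\xi_t\|^2\le C\|G_0\|^2(\eta T\varepsilon)^2+C\eta(2\|G_0\|+\eta)\sqrt T\varepsilon\cdot\eta T\varepsilon .
\]
For $T\ge1$ we have $\eta\le C$, and the first bound in \eqref{eq:tracking} follows. For the second, the two lemmas give $\int_0^Tt^2\|\dot\xi_t\|^2\,dt\le CT\varepsilon^2$. Hence
\[
\|\xi_T\|^2=\frac1T\int_0^T\bigl(\|\xi_t\|^2+2t\langle\xi_t,\dot\xi_t\rangle\bigr)dt
\le C\varepsilon^2\bigl(\eta^2T+\eta\sqrt T\bigr)\le C\|e_0\|^2\,hT\cE(T).
\]
This argument does not use $T\ge1$, so it applies with any $t\le T$ in place of $T$. Since $t\cE(t)$ is nondecreasing, the proof is complete.
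\end{proof}

By \eqref{eq:two-sided}, the function $\cE$ describes the mean-square error of every individual problem up to constants, throughout the interval \eqref{eq:horizon}.

\subsection{Two-layer networks in \texorpdfstring{$H^1(\Omega)$}{H1(Omega)}}

Let $\Omega\subset\R^d$ be a bounded domain, let $V=H^1(\Omega)$, and consider
\begin{equation}\label{eq:network}
u_\theta(x)=\frac1{\sqrt m}\sum_{i=1}^m\phi(\vartheta_i)(x),\qquad
\phi(a,w,b)(x):=a\,\sigma(w\cdot x+b),\qquad \vartheta_i=(a_i,w_i,b_i).
\end{equation}
We use Assumption~5.5 of \cite{HN}, with one initial law for all widths so that a limiting kernel exists.

\begin{assumption}\label{ass:net}
The activation belongs to $C_b^3(\R)$. The initial blocks $\vartheta_i(0)$ are independent samples of a fixed law with sub-Gaussian coordinates. Under this law, $a$ has mean zero and is independent of $(w,b)$.
\end{assumption}

Set $\Lambda_m:=1$ if the law has bounded support, and $\Lambda_m:=\log m$ otherwise. Constants may now depend also on $\Omega$, $\sigma$, and the law. We write $Z_m=\OP(\alpha_m)$ if $Z_m/\alpha_m$ is bounded in probability, and $Z_m=o_{\mathbb P}(\alpha_m)$ if it tends to zero in probability.

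The flow of \eqref{eq:network} exists for all times. Indeed, $\frac d{dt}\sum_ia_i^2=-2\langle r_t,u_t\rangle\le-\gamma\|u_t\|^2+\|\cA(0)-f\|^2/\gamma$. On bounded intervals, the $a_i$ are therefore bounded and $\|r_t\|$ is integrable. Since $|\dot w_i|+|\dot b_i|\le C|a_i|(1+|w_i|)\|r_t\|$, Gronwall's inequality bounds the other parameters.

Let $\kappa_i:=(1+|a_i(0)|)(1+|w_i(0)|)$. These variables have exponential tails, so $\max_i\kappa_i=\OP(\Lambda_m)$. Direct differentiation, as in \cite[Lemmas~5.6 and~5.7]{HN}, gives
\begin{equation}\label{eq:neuron}
\|D\phi(\vartheta)\|+\|D^2\phi(\vartheta)\|\le C\kappa_i\qquad\text{if }|\vartheta-\vartheta_i(0)|\le1 .
\end{equation}
The Hessian of \eqref{eq:network} is block diagonal. Hence Assumption~\ref{ass:h} holds with
\begin{equation}\label{eq:h}
|\theta|_\infty:=\max_i|\vartheta_i|,\qquad h:=\frac C{\sqrt m}\max_i\kappa_i=\OP\Bigl(\frac{\Lambda_m}{\sqrt m}\Bigr).
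\end{equation}

With $\psi_i:=D\phi(\vartheta_i(0))$, we have $K_0=m^{-1}\sum_i\psi_i\psi_i^*$. The limiting kernel $\bar K:=\E\,\psi_1\psi_1^*$ is a positive semidefinite operator of trace class. Let $\lambda_j$ be its positive eigenvalues, and define
\begin{equation}\label{eq:D}
\cD(t)^2:=\bigl\langle(I+t\bar K)^{-1}u^*,u^*\bigr\rangle+\E[a^2]\sum_j\min\{\lambda_j,1/t\}.
\end{equation}
The second term accounts for the random initial function. The function $\cD$ has the same monotonicity properties as $\cE$. The following estimate is of a type familiar from random-feature approximation \cite{bach,RR}.

\begin{lemma}\label{lem:features}
Under Assumption~\ref{ass:net}, $\E\,\cE(t)^2\le C\cD(t)^2$ for $m\ge3$ and $0<t\le m/\Lambda_m^2$.
\end{lemma}

\begin{proof}
The formula $\|y\|_t^2:=\min_z\{\|y-G_0z\|^2+|z|^2/t\}$ defines a norm on $V$, and $\cE(t)\le\|u^*\|_t+\|u_0\|_t$.

For $u^*$, put $g:=(I+t\bar K)^{-1}u^*$ and choose $z=tG_0^*g$. Then $u^*-G_0z=g-t(K_0-\bar K)g$. By independence,
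\[
\E\|u^*\|_t^2\le\|g\|^2+t\langle\bar Kg,g\rangle+\frac{t^2}m\E\bigl[\|\psi_1\|^2|\psi_1^*g|^2\bigr].
\]
By \eqref{eq:neuron} and the tail bound for $\kappa_1$, there is $C_1$ with $\E[\|\psi_1\|^4\mathbf 1_{\{\|\psi_1\|>C_1\Lambda_m\}}]\le C/m$. The last expectation in the display is therefore at most $C_1^2\Lambda_m^2\langle\bar Kg,g\rangle+C\|g\|^2/m$. Since $t\le m/\Lambda_m^2\le m$, we conclude that
\[
\E\|u^*\|_t^2\le C\bigl(\|g\|^2+t\langle\bar Kg,g\rangle\bigr)=C\langle g,u^*\rangle .
\]

For $u_0$, let $\Sigma:\R^m\to V$ be the restriction of $G_0$ to the output weights. Then $u_0=\Sigma\mathbf a$, where $\mathbf a=(a_i(0))_i$ is independent of $\Sigma$. Let $P$ be the spectral projection of $\bar K$ for the eigenvalues above $1/t$, and let $P'$ be the orthogonal projection of $\R^m$ onto $\Ran(\Sigma^*P)$. Choose $z$ to have output components $P'\mathbf a$ and no other components. Since $P\Sigma(I-P')=0$, we have $u_0-G_0z=(I-P)\Sigma(I-P')\mathbf a$. Averaging first over $\mathbf a$ gives
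\[
\E\|u_0\|_t^2\le\E[a^2]\Bigl(\E\|(I-P)\Sigma\|_{\mathrm{HS}}^2+\frac{\operatorname{rank}P}t\Bigr)
\le\E[a^2]\sum_j\min\{\lambda_j,1/t\},
\]
where we used $\E\,\Sigma\Sigma^*\le\bar K$.
\end{proof}

We can now state the main estimate.

\begin{theorem}\label{thm:two-layer}
Suppose Assumptions~\ref{ass:A} and~\ref{ass:net} hold. Let $1\le\tau_m\le T_m$ be deterministic times such that
\begin{equation}\label{eq:chi}
\chi_m:=\frac{\Lambda_mT_m\cD(T_m)}{\sqrt m}\longrightarrow0 .
\end{equation}
Then
\begin{equation}\label{eq:main}
\sup_{\tau_m\le t\le T_m}\|u_t-u^*\|_{H^1}=\OP\bigl(\cD(\tau_m)\bigr).
\end{equation}
Moreover, with $\eta_m:=\min\{T_m,\Lambda_m\sqrt{T_m}\}\,\cD(T_m)/\sqrt m$,
\begin{equation}\label{eq:main-lazy}
\sup_{t\le T_m}\|K_t-K_0\|=\OP(\eta_m),\qquad
\sup_{t\le T_m}\|u_t-v_t\|_{H^1}=\OP\bigl(\min\{\eta_mT_m\cD(T_m),\sqrt{\chi_m}\}\bigr).
\end{equation}
Both quantities in \eqref{eq:main-lazy} tend to zero in probability. On a fixed time interval, both are $\OP(m^{-1/2})$.
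\end{theorem}

\begin{proof}
If $\cD(1)=0$, then $u_0=u^*=0$ almost surely and the flow is stationary. Otherwise, $\chi_m\ge\Lambda_m\sqrt{T_m/m}\,\cD(1)$ shows that $T_m=o(m/\Lambda_m^2)$. By Lemma~\ref{lem:features}, $\cE(\tau_m)=\OP(\cD(\tau_m))$ and $\cE(T_m)=\OP(\cD(T_m))$. By \eqref{eq:h}, $hT_m\cE(T_m)=\OP(\chi_m)$. Thus Theorem~\ref{thm:abstract} applies with probability tending to one. Since $\cE$ is nonincreasing, \eqref{eq:main} follows from \eqref{eq:two-sided}.

Next, $\E\|G_0\|^2\le\operatorname{tr}\bar K$ and $\E\|u_0\|^2\le\E[a^2]\operatorname{tr}\bar K$, so $\|G_0\|$ and $\|e_0\|$ are $\OP(1)$. To obtain \eqref{eq:main-lazy}, it suffices to show that $\eta=\OP(\eta_m)$. Theorem~\ref{thm:abstract} gives $\eta=\OP(\Lambda_m\sqrt{T_m/m}\,\cD(T_m))$. By \eqref{eq:neuron} and Lemma~\ref{lem:path}, neuron $i$ moves by at most $C\kappa_iT_m\cE(T_m)/\sqrt m$. Applying \eqref{eq:neuron} once more and summing over the blocks, we also get
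\[
\eta^2\le C\Bigl(\frac1m\sum_{i=1}^m\kappa_i^4\Bigr)\frac{T_m^2\cE(T_m)^2}m=\OP\Bigl(\frac{T_m^2\cD(T_m)^2}m\Bigr).
\]
The final assertions follow from $\eta_m\le\chi_m$ and from taking $T_m$ constant.
\end{proof}

For $0\le\beta<1$, we say that the \emph{source condition of order $\beta$} holds if
\begin{equation}\label{eq:source}
u^*\in\Ran\bar K^{\beta/2},\qquad\text{and either}\quad \E[a^2]=0\quad\text{or}\quad\sum_j\lambda_j^{1-\beta}<\infty .
\end{equation}
Here $\Ran\bar K^0$ means the closure of $\Ran\bar K$. For $\beta=0$, the second requirement is automatic.

\begin{corollary}\label{cor:rates}
Suppose Assumptions~\ref{ass:A} and~\ref{ass:net} and condition \eqref{eq:source} hold. Then \eqref{eq:chi} is satisfied whenever $T_m=O\bigl((m/\Lambda_m^2)^{1/(2-\beta)}\bigr)$. If also $\tau_m\to\infty$ and $\tau_m\le T_m$, then
\[
\sup_{\tau_m\le t\le T_m}\|u_t-u^*\|_{H^1}=o_{\mathbb P}\bigl(\tau_m^{-\beta/2}\bigr).
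\]
In particular, if $\bar K$ is injective, then this supremum tends to zero in probability for every $f$, provided that $\tau_m\to\infty$ and $T_m=O(\sqrt m/\Lambda_m)$.
\end{corollary}

\begin{proof}
Let $u_j^*$ be the coefficients of $u^*$ along the eigenvectors of $\bar K$. Then
\[
t^\beta\cD(t)^2=\sum_j\frac{(t\lambda_j)^\beta}{1+t\lambda_j}\frac{(u_j^*)^2}{\lambda_j^\beta}
+\E[a^2]\sum_j\lambda_j^{1-\beta}\min\bigl\{(t\lambda_j)^\beta,(t\lambda_j)^{\beta-1}\bigr\}.
\]
This tends to zero as $t\to\infty$, by dominated convergence. Hence \eqref{eq:chi} holds for $T_m=C(m/\Lambda_m^2)^{1/(2-\beta)}$, and by monotonicity for all smaller times. Now apply \eqref{eq:main}.
\end{proof}

Injectivity holds in the usual situations. Let $\Omega$ be Lipschitz and let $\sigma$ be nonconstant. Assume that $(w,b)$ has full support, or that $\sigma$ is real analytic and the support has an interior point. If $\bar Kg=0$, then $\langle g,\sigma(w\cdot x+b)\rangle$ vanishes on the support, and hence for all $(w,b)$. By \cite[Theorem~3]{hornik}, networks with a bounded nonconstant $C^1$ activation approximate every $C^1$ function, together with its gradient, uniformly on compact sets. They are therefore dense in $H^1(\Omega)$, and $g=0$.

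\subsection{Two cases without a horizon}

Suppose that $\cA-f$ is the derivative of an energy. The excess energy lies between $\frac\gamma2\|e_t\|^2$ and $\frac L2\|e_t\|^2$, and it decreases along \eqref{eq:flow}. As in \cite{SSC}, this makes the estimate uniform in time: \eqref{eq:main} holds with the supremum taken over all $t\ge\tau_m$.

For general $\cA$, a uniform estimate can be recovered by a weak pull toward the initial parameters. This regularization is used for regression in \cite{HLY}.

\begin{theorem}\label{thm:anchor}
Under the hypotheses of Theorem~\ref{thm:abstract}, the modified flow $\dot\theta_t=-G_t^*r_t-(\theta_t-\theta_0)/T$ exists for all times and satisfies $\sup_{t\ge T}\|u_t-u^*\|\le C\cE(T)$. For two-layer networks and $T=T_m$ as in Theorem~\ref{thm:two-layer}, this supremum is $\OP(\cD(T_m))$.
\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:path}. The right-hand side of \eqref{eq:comparison} gains the term $-2z_t\cdot y_t/T\le\varepsilon^2-|y_t|^2/T$. The same continuation argument now gives, for all $t\ge0$,
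\[
|y_t|^2+\gamma\int_0^t\mathrm e^{-(t-s)/T}\|e_s\|^2\,ds\le D^2T\varepsilon^2,\qquad
|z_t|_\infty\le hL\int_0^t\mathrm e^{-(t-s)/T}\|e_s\|\,ds\le\frac12 .
\]
On any interval of length $T$, we thus have $\int\|e_s\|^2\,ds\le CT\varepsilon^2$ and $hL\int\|e_s\|\,ds\le2$. Inequality \eqref{eq:speed} remains true, and \eqref{eq:speed2} is replaced by
\[
|\dot\theta_t|^2\le2L\|e_t\|\|\dot u_t\|+|z_t|^2/T^2\le2L\|e_t\|\|\dot u_t\|+C\varepsilon^2/T .
\]
Repeat the proof of Lemma~\ref{lem:smoothing} on $[t-T,t]$, with time measured from the left endpoint. The new term contributes at most $CT\varepsilon^2$, so $T\|e_t\|^2\le CT\varepsilon^2$. The statement for networks follows as in Theorem~\ref{thm:two-layer}.
\end{proof}

\section{Sharpness of the horizon}
\label{sec:sharp}

We return to the unmodified flow \eqref{eq:flow}. Throughout this section, $\Omega=(-1,1)$, $\sigma=\sin$, and
\begin{equation}\label{eq:form}
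\langle\cA u,v\rangle=\fa(u,v):=\int_{-1}^1\bigl(u'v'-9x\,u'v+41\,uv\bigr)\,dx .
\end{equation}
This convection--diffusion--reaction operator satisfies Assumption~\ref{ass:A} with $\gamma=1/2$. We prescribe $u^*$ and set $f=\cA u^*$. The form $\fa$ vanishes on pairs of functions with opposite parity. Integration by parts gives
\begin{equation}\label{eq:parts}
|\fa(y,\zeta)|+|\fa(\zeta,y)|\le C\|y\|_{H^2}\|\zeta\|_{L^\infty},\qquad y\in H^2(\Omega),\ \zeta\in H^1(\Omega).
\end{equation}
Put
\[
g_w(x):=\sin wx,\qquad \hat g_w(x):=x\cos wx,\qquad \omega_j:=2-\frac1j,\qquad X_n:=\operatorname{span}\{g_{\omega_1},\dots,g_{\omega_n}\}.
\]
Note that $\|g_{\omega_j}\|\le3$. The union of the $X_n$ is dense among the odd functions in $H^2(\Omega)$. Indeed, a functional that vanishes on every $g_{\omega_j}$ vanishes on every $g_w$, by analyticity in $w$, and hence on all odd polynomials.

For a given $n$, let $\Pi$ be the Galerkin projection onto $X_n$, defined by $\fa(y-\Pi y,\zeta)=0$ for all $\zeta\in X_n$. In our example, numerous neurons at the frequencies $\omega_1,\dots,\omega_n$ enforce this orthogonality, while a few rare neurons move by a large amount. The rare neurons will be shown to follow the \emph{reduced system}
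\begin{equation}\label{eq:reduced}
\begin{gathered}
\dot a_j=-\fa(\bar e,g_{w_j}),\qquad \dot w_j=-a_j\,\fa(\bar e,\hat g_{w_j}),\qquad (a_j,w_j)(0)=(0,\omega_j),\qquad n<j\le n',\\
\bar e:=(I-\Pi)\Bigl(\sum_{n<j\le n'}c_ja_jg_{w_j}-\varphi\Bigr).
\end{gathered}
\end{equation}
Here $c_j\ge0$ are weights, $\varphi\in X_{n'}$ is a target, and dots denote derivatives in a slow time $s$.

\subsection{Frequency runaway in the reduced system}

\begin{lemma}\label{lem:runaway}
Let $n\ge1$ and $\delta,M>0$. There are $n'>n$, a target $\varphi=\sum_{j\le n'}\varphi_jg_{\omega_j}$ with $\sum_j|\varphi_j|\le\delta$, weights $c_j>0$, and a time $s_*\ge1$ such that \eqref{eq:reduced} has a solution on $[0,s_*]$ with $\|\bar e(s_*)\|>M$.
\end{lemma}

\begin{proof}
\emph{Step 1: the coefficients.} Put $\omega:=\omega_{n+1}$ and
\[
S(w):=\fa\bigl((I-\Pi)g_w,g_w\bigr),\qquad Q(w):=\fa\bigl((I-\Pi)g_w,\hat g_w\bigr).
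\]
By Galerkin orthogonality, $S(w)=\fa((I-\Pi)g_w,(I-\Pi)g_w)$. This is positive for $w\ge\omega$, since $g_w\notin X_n$. By \eqref{eq:parts}, $\frac12\|\Pi g_w\|^2\le\fa(g_w,\Pi g_w)\le C\|\Pi g_w\|_{H^2}$. As $X_n$ is finite-dimensional, $\|\Pi g_w\|_{H^2}$ is bounded in $w$. By \eqref{eq:parts} again, the terms containing $\Pi$ contribute $O(1)$ to $S$ and $Q$. Evaluating the remaining integrals gives
\[
S(w)=w^2+O(w),\qquad Q(w)=w\bigl(1+\tfrac12\cos2w\bigr)-3w+O(1),\qquad w\to\infty .
\]
The term $-3w$ comes from convection. We can therefore fix $W_0\ge2$ such that
\begin{equation}\label{eq:SQ}
\tfrac12w^2\le S\le2w^2,\qquad Q\le-w,\qquad S<w|Q|\qquad\text{for }w\ge W_0 .
\end{equation}

\emph{Step 2: the target.} For odd $y\in H^2(\Omega)$, put $F_y(w):=\fa((I-\Pi)y,g_w)$. By \eqref{eq:parts},
\begin{equation}\label{eq:Fcont}
\sup_{\R}\bigl(|F_y|+|F_y'|\bigr)\le C\|y\|_{H^2}.
\end{equation}
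We construct $y$, together with $\alpha_0>0$ and $W_2>W_1>W_0$, such that $F=F_y$ has the following properties:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $F>0$ on $[\omega,W_2]$, and $F'>0$ on $[\omega,W_0]$;
\item $F'/Q<F/S$ on $[W_0,W_2]$;
\item $F'(W_1)/Q(W_1)>\alpha_0$;
\item $\sup_\R(|F|+|F'|)<\alpha_0W_2/4$.
\end{enumerate}
Take an integer $N\ge\max\{W_0,n+3\}$ and define
\[
H(w):=\int_0^w\xi^{-3}\sin^{2N}\Bigl(\frac\xi{2N}\Bigr)d\xi,\qquad
F(w):=\frac{H(w)}w\prod_{j\le n}\Bigl(1-\frac{\omega_j^2}{w^2}\Bigr).
\]
The function $H$ is even and entire, is bounded on $\R$, and vanishes to order $2N-2$ at zero. Thus $F$ is odd and entire, satisfies $|F(w)|\le C\mathrm e^{|w|}$ on $\mathbb C$, and is square integrable on $\R$. By the Paley--Wiener theorem \cite[Theorem~19.3]{rudin}, such a function is the Fourier transform of an element of $L^2(-1,1)$. Since $F$ is real and odd, $F(w)=\int_{-1}^1\ell g_w\,dx$ for a real odd $\ell\in L^2$. Let $y$ solve $\fa(y,\zeta)=\int\ell\zeta\,dx$ for all $\zeta\in V$. Then $y$ is odd and lies in $H^2$. Since $F(\omega_j)=0$ for $j\le n$, we have $\Pi y=0$, and so $F_y=F$.

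For $w\ge\omega$, we have $F>0$ and
\[
\frac{wF'}F\ge-1+\frac{wH'}H\ge-1 .
\]
With \eqref{eq:SQ}, this gives $F'/Q\le F/(w|Q|)<F/S$ for $w\ge W_0$. The function $\xi^{-N}\sin^{2N}(\xi/2N)$ increases on $(0,N]$, so $H(w)\le wH'(w)/(N-2)$ there. As $N\ge4$, this gives $F'>0$ on $[\omega,W_0]$. Hence (a) and (b) hold for any $W_2$. Since $F$ is positive and tends to zero, $F'(W_1)<0$ for some $W_1>W_0$. We choose $\alpha_0$ to satisfy (c), and then $W_2$ to satisfy (d).

By \eqref{eq:Fcont}, properties (a)--(d) survive small $H^2$-perturbations of $y$. They therefore hold for $F=F_\varphi$ with some $\varphi\in X_{n'}$, $n'>n$. They also survive multiplying $\varphi$ and $\alpha_0$ by the same positive number. Thus we can arrange $\sum_j|\varphi_j|\le\delta$.

\emph{Step 3: one active neuron.} Let $c_{n+1}=c>0$ be small, and let the other weights be zero. The variables $\alpha:=ca_{n+1}$ and $w:=w_{n+1}$ start at $(0,\omega)$ and satisfy
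\[
\dot\alpha=c(F-\alpha S),\qquad \dot w=\frac\alpha c\,\Xi,\qquad \Xi:=F'-\alpha Q .
\]
Wherever $\alpha>0$ and $\Xi>0$, the frequency $w$ increases, and
\begin{equation}\label{eq:slope}
\frac{d(\alpha^2)}{dw}=2c^2\,\frac{F-\alpha S}\Xi .
\end{equation}
By (a), $\alpha>0$ at positive times as long as $w\in[\omega,W_2]$. We claim that $\Xi>0$ until $w$ reaches $W_2$. Put $\Xi_0:=\frac12\min_{[\omega,W_0]}F'$. As long as $w\le W_0$ and $\Xi\ge\Xi_0$, equation \eqref{eq:slope} gives $\alpha\le Cc$, and so $\Xi\ge2\Xi_0-Cc$. For small $c$, it follows that $\Xi>\Xi_0$ as long as $w\le W_0$. At a first zero of $\Xi$ with $w\in[W_0,W_2]$, we would have $\dot w=0$ and, by (b), $\alpha=F'/Q<F/S$. Then $\dot\Xi=-Q\dot\alpha>0$, which is impossible at a first zero. This proves the claim.

Suppose that $w$ never reached $W_2$. It would increase to a limit $w_\infty$, and $\alpha$ would tend to $(F/S)(w_\infty)>0$. The limit of $\Xi$ would be positive, by the bound $\Xi>\Xi_0$ if $w_\infty\le W_0$ and by (b) otherwise. Then $\dot w$ would have a positive limit, a contradiction.

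When $w=W_1$, the inequality $\Xi>0$ and (c) give $\alpha>\alpha_0$. This lower bound does not depend on $c$. On $[W_1,W_2]$, property (b) gives $\Xi>|Q|(\alpha-F/S)$. Hence $(\alpha S-F)/\Xi\le S/|Q|\le w$, and $d(\alpha^2)/dw\ge-2c^2w$. If $w\ge W_2$ and $\alpha\ge\alpha_0/2$, then (d) and \eqref{eq:SQ} give
\[
\Xi\ge\tfrac12\alpha w,\qquad|F-\alpha S|\le3\alpha w^2,\qquad\Bigl|\frac{d(\alpha^2)}{dw}\Bigr|\le12c^2w .
\]
Beyond $W_1$, we thus have $\alpha^2\ge\alpha_0^2-6c^2w^2$ as long as $\alpha\ge\alpha_0/2$. Take $c$ so small that $w_*:=\alpha_0/(4c)$ exceeds $W_2$. Then $\alpha$ remains bounded and above $\alpha_0/2$ until $w$ reaches $w_*$. The lower bound on $\Xi$ shows that this happens at a finite time $s_*$. Since $L\|(I-\Pi)g_w\|^2\ge S(w)\ge w^2/2$,
\[
\|\bar e(s_*)\|\ge\frac{\alpha_0^2}{8c\sqrt{2L}}-\|(I-\Pi)\varphi\| .
\]
Also $\dot\alpha\le c\sup|F|$, so $s_*\ge\alpha_0/(c\sup|F|)$. Fix $c$ so small that $\|\bar e(s_*)\|>M$ and $s_*\ge1$.

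\emph{Step 4: positive weights.} The neurons of weight zero are driven by $\bar e$, which is bounded in $H^2$ on $[0,s_*]$. By \eqref{eq:parts}, their parameters remain bounded, so the full system \eqref{eq:reduced} has a solution on $[0,s_*]$. By continuous dependence on parameters, we may replace the zero weights by small positive ones.
\end{proof}

\subsection{From wide networks to the reduced system}

The next lemma is a singular limit of Tikhonov type. We give a direct proof, because the amplitude of the target may vanish with the width.

\begin{lemma}\label{lem:limit}
Let $n,n',\varphi,c_j,s_*$ be as in Lemma~\ref{lem:runaway}. Fix $p_1,\dots,p_n>0$ and $u^\circ\in X_n$. Let $\varepsilon_m\in(0,1]$ satisfy $\varepsilon_m\sqrt m\to\infty$, and take $u^*=u^\circ+\varepsilon_m\varphi$. Along a sequence of widths, initialize all output weights at zero, $N_j$ neurons at $(w,b)=(\omega_j,0)$ for each $j\le n'$, and all other neurons with $b=\pi/2$. Assume that
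\[
p_j^m:=\frac{N_j}m\to p_j\quad(j\le n),\qquad c_j^m:=\frac{N_j}{\varepsilon_m\sqrt m}\to c_j\quad(n<j\le n').
\]
Then, at time $t=s_*\sqrt m/\varepsilon_m$, we have $\varepsilon_m^{-1}(u_t-u^*)\to\bar e(s_*)$ in $V$.
\end{lemma}

\begin{proof}
By parity and uniqueness for \eqref{eq:flow}, the error stays odd, no bias moves, and the neurons with $b=\pi/2$ keep zero output weights. Neurons with the same initial value remain equal. We write $(a_j,w_j)$ for the parameters of group $j$. Put $\varepsilon:=\varepsilon_m$, $\nu:=\varepsilon/\sqrt m$, $s:=\nu t$, and $E:=e_t/\varepsilon$. In the time $s$,
\begin{equation}\label{eq:groups}
\dot a_j=-\fa(E,g_{w_j}),\qquad\dot w_j=-a_j\,\fa(E,\hat g_{w_j}),\qquad j\le n' .
\end{equation}
For $j\le n$, put $A_j:=N_ja_j/\sqrt m$. We decompose $E=(I-\Pi)U+Z+R$, where
\begin{gather*}
U:=\sum_{n<j\le n'}c_j^ma_jg_{w_j}-\varphi,\qquad
R:=\frac1\varepsilon\sum_{j\le n}A_j(g_{w_j}-g_{\omega_j}),\\
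Z:=\frac1\varepsilon\Bigl(\sum_{j\le n}A_jg_{\omega_j}-u^\circ\Bigr)+\Pi U=:\sum_{j\le n}Z_jg_{\omega_j}.
\end{gather*}
We work on the largest initial subinterval of $[0,s_*]$ on which two conditions hold: $|w_j-\omega_j|\le\sqrt\nu$ for $j\le n$, and $(a_j,w_j)_{j>n}$ is within distance one of the solution of \eqref{eq:reduced}. All estimates below are uniform on this subinterval, with constants independent of $m$.

We have $\|U\|\le C$, $\|\dot U\|\le C\|E\|$, and $|A_j|\le C(1+\varepsilon\|Z\|)$. Since $\sqrt\nu/\varepsilon\to0$, it follows that
\[
\|R\|\le o(1)(1+\|Z\|),\qquad\|E\|\le C(1+\|Z\|).
\]
By \eqref{eq:groups}, $\nu\dot Z_j=-p_j^m\fa(E,g_{\omega_j})+O(\sqrt\nu\,\|E\|)$. The quantity $\Phi:=\sum_jZ_j^2/p_j^m$ is comparable to $\|Z\|^2$. Galerkin orthogonality gives $\fa(E,Z)=\fa(Z,Z)+\fa(R,Z)$. Hence
\[
\nu\dot\Phi\le-\|Z\|^2+o(1)(1+\|Z\|)\|Z\|\le-\Phi/C+o(1).
\]
As $\|Z(0)\|\le C/\varepsilon$, we obtain
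\begin{equation}\label{eq:layer}
\|Z(s)\|\le\frac C\varepsilon\,\mathrm e^{-s/(C\nu)}+o(1).
\end{equation}
Since $\nu/\varepsilon=m^{-1/2}$, it follows that $\int(\|Z\|+\|R\|)\,ds=o(1)$, $\int\|E\|\,ds\le C$, and $|A_j|\le C$.

For $j\le n$, we now have $|a_j|\le Cm^{-1/2}$. Thus \eqref{eq:groups} gives $|w_j-\omega_j|\le Cm^{-1/2}=o(\sqrt\nu)$. For $j>n$, the system \eqref{eq:groups} is \eqref{eq:reduced} with a perturbation that tends to zero in $L^1$. By Gronwall's inequality, the two solutions differ by $o(1)$. For large $m$, the subinterval is therefore all of $[0,s_*]$. Finally, \eqref{eq:layer} and $\varepsilon\ge\nu$ give $Z(s_*)\to0$ and $R(s_*)\to0$, so $E(s_*)\to\bar e(s_*)$.
\end{proof}

\subsection{Failure beyond the horizon}

We now combine infinitely many scales into one initial law and one solution, neither of which depends on the width.

\begin{theorem}\label{thm:sharp}
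Let $0\le\beta<1$, and let $T_m$ be any sequence with
\[
\limsup_{m\to\infty}\frac{T_m}{m^{1/(2-\beta)}}=\infty .
\]
For the operator \eqref{eq:form} and $\sigma=\sin$, there are an initial law and a solution $u^*$ with the following properties. The law has bounded support and satisfies Assumption~\ref{ass:net}, the kernel $\bar K$ is injective, and $u^*$ is an entire function satisfying \eqref{eq:source}. Moreover, there are widths $m_k\to\infty$ and times $t_k\in[\sqrt{m_k},T_{m_k}]$ such that the network of width $m_k$ satisfies
\[
\mathbb P\bigl(\|u_{t_k}-u^*\|_{H^1}\ge k\,\cD(t_k)\bigr)\ge1-\frac1k .
\]
If $\beta=0$, it also satisfies $\mathbb P\bigl(\|u_{t_k}-u^*\|_{H^1}\ge k\bigr)\ge1-1/k$.
\end{theorem}

\begin{proof}
Under the law, $a=0$, and $(w,b)=(\omega_j,0)$ with a probability $p_j>0$ to be chosen, where $\sum_jp_j<1$. With the remaining probability, $b=\pi/2$ and $w$ is uniform on $(1,2)$. An element of $\ker\bar K$ is orthogonal to every $g_{\omega_j}$ and to $\cos wx$ for $1<w<2$. By analyticity it is orthogonal to all polynomials, so $\bar K$ is injective. From $\bar K\ge p_j\,g_{\omega_j}\otimes g_{\omega_j}$ and H\"older's inequality in an eigenbasis of $\bar K$, we get
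\begin{equation}\label{eq:atoms}
\|\bar K^{-1/2}g_{\omega_j}\|\le p_j^{-1/2},\qquad\|\bar K^{-\beta/2}g_{\omega_j}\|\le3p_j^{-\beta/2},
\end{equation}
whatever the other probabilities are.

We proceed by induction, starting from $n_1=1$, $p_1=1/2$, $u^{[0]}=0$, and $\delta_1=1/6$. At stage $k$, we are given $n=n_k$, the probabilities $p_1,\dots,p_n$, a function $u^{[k-1]}\in X_n$, and $\delta_k>0$. Apply Lemma~\ref{lem:runaway} with $\delta=\delta_k$ and $M=k+2$. Put $n_{k+1}:=n'$ and $c_*:=\min\{1,c_{n+1},\dots,c_{n'}\}$. For a width $m$ to be chosen, define
\begin{gather*}
\varepsilon:=\Bigl(\frac{c_*}{\sqrt m}\Bigr)^{\beta/(2-\beta)},\qquad
p_j:=\frac{c_j\varepsilon}{\sqrt m}\quad(n<j\le n'),\\
u^{[k]}:=u^{[k-1]}+\varepsilon\varphi,\qquad t_k:=\frac{s_*\sqrt m}\varepsilon .
\end{gather*}
Since $\beta<1$, we have $\varepsilon\sqrt m\to\infty$ as $m\to\infty$. The time $t_k$ is at least $\sqrt m$ and is a fixed multiple of $m^{1/(2-\beta)}$. Hence $t_k\le T_m$ for infinitely many $m$. Among these, choose $m=m_k$, larger than the earlier widths, such that:
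\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $p_j\le2^{-j}\delta_k$ for $n<j\le n'$, and $\min_{j\le n'}p_j\ge c_*\varepsilon/\sqrt m$;
\item $t_k^{-1/2}\|\bar K^{-1/2}u^{[k-1]}\|\le\varepsilon/4$;
\item with probability at least $1-1/(2k)$, the multinomial counts $(N_1,\dots,N_{n'})$ are such that the network of Lemma~\ref{lem:limit} with target $u^{[k]}$ has error at least $(k+1)\varepsilon$ at time $t_k$.
\end{enumerate}
Each condition holds for all large $m$. For (i), note that $\varepsilon/\sqrt m\to0$. For (ii), the norm is bounded by \eqref{eq:atoms} in terms of earlier stages, while $t_k\varepsilon^2\to\infty$. For (iii), all expected counts tend to infinity. The normalized counts thus converge in probability, and Lemma~\ref{lem:limit} applies with $u^\circ=u^{[k-1]}$.

Write $\varepsilon_k$ for the resulting value of $\varepsilon$. Only finitely many count vectors occur in (iii), and for odd targets the error depends on the initialization only through these counts. By continuous dependence on the target, we can choose
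\[
0<\delta_{k+1}\le\min\Bigl\{\frac{\delta_k}2,\frac1{2km_k},\frac{\varepsilon_k}{24}\Bigr\}
\]
such that the error in (iii) is still at least $k\varepsilon_k$ for every odd target within distance $6\delta_{k+1}$ of $u^{[k]}$. This completes stage $k$.

By (i), $\sum_jp_j<1$. The limit $u^*:=\lim_ku^{[k]}$ is a sine series with summable coefficients and frequencies in $[1,2)$, so it is odd and entire. It satisfies $\|u^*-u^{[k]}\|\le6\delta_{k+1}$. By \eqref{eq:atoms} and (i),
\[
\|\bar K^{-\beta/2}(u^{[k]}-u^{[k-1]})\|\le3\delta_k\,\varepsilon_k\Bigl(\frac{c_*\varepsilon_k}{\sqrt{m_k}}\Bigr)^{-\beta/2}=3\delta_k .
\]
These bounds are summable, so \eqref{eq:source} holds.

At width $m_k$, the probability that some neuron starts at $(\omega_j,0)$ with $j>n_{k+1}$ is at most $m_k\delta_{k+1}\le1/(2k)$. Together with (iii), this shows that $\|u_{t_k}-u^*\|\ge k\varepsilon_k$ with probability at least $1-1/k$. Finally, since $a=0$,
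\[
\cD(t_k)\le t_k^{-1/2}\|\bar K^{-1/2}u^{[k-1]}\|+\|u^*-u^{[k-1]}\|
\le\frac{\varepsilon_k}4+3\delta_k\varepsilon_k+6\delta_{k+1}\le\varepsilon_k .
\]
This proves the first assertion. The second follows because $\varepsilon_k=1$ when $\beta=0$.
\end{proof}

Corollary~\ref{cor:rates} and Theorem~\ref{thm:sharp} identify the horizon exactly.

\begin{corollary}\label{cor:iff}
Let $T_m\to\infty$, and consider all problems that satisfy Assumptions~\ref{ass:A} and~\ref{ass:net} with a boundedly supported law and injective $\bar K$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The error tends to zero in probability, uniformly on $[\tau_m,T_m]$, for all these problems and all $\tau_m\to\infty$ with $\tau_m\le T_m$, if and only if $T_m=O(\sqrt m)$.
\item For $0\le\beta<1$, estimate \eqref{eq:main} holds for all these problems satisfying \eqref{eq:source}, and all $1\le\tau_m\le T_m$, if and only if $T_m=O(m^{1/(2-\beta)})$.
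\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:two-layer} and Corollary~\ref{cor:rates}. For necessity, apply Theorem~\ref{thm:sharp}, with $\tau_m=\min\{\sqrt m,T_m\}$ in (i) and $\tau_{m_k}=t_k$ in (ii).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the NeRI flow of a wide two-layer network with an injective limiting kernel solves every Lipschitz, strongly monotone equation in $H^1(\Omega)$, in a joint limit of width and time. The estimates hold at individual times and use no spectral gap. For bounded initial weights, convergence is guaranteed exactly up to times of order $\sqrt m$. Under a source condition of order $\beta$, the error estimate is guaranteed exactly up to times of order $m^{1/(2-\beta)}$. The restriction is caused by the absence of an energy. It disappears for potential operators, and it can be removed in general by a weak pull toward the initialization.

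Several questions remain open. For unbounded sub-Gaussian laws, our sufficient and necessary horizons differ by a logarithmic factor. The counterexample uses zero output weights and a law with very rare frequencies, so it does not rule out longer horizons for particular laws such as the Gaussian. For $\beta>0$, it shows that the error estimate fails, but not that the error stays away from zero. Finally, we have treated the continuous-time flow with exact residuals. Finite step sizes, Monte Carlo quadrature, and the constraint-preserving scheme of \cite{HN} for variational inequalities are not covered.

\end{document}
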